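# Short proofs of universality for symmetric neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goles and Matamala showed that symmetric neural networks simulate arbitrary two-state neural networks in linear space, provided that they are updated block by block or are given a refractory state. We give short proofs of both results. A network of $n$ neurons under any block-sequential update is simulated, step for step, by a sequential symmetric network of $2n$ neurons with some negative diagonal weights. A parallel network of $n$ neurons is simulated, in three steps for each step, by a parallel symmetric network of $3n+3$ neurons with one refractory state. The first proof reads two update rules off one matrix. The second checks a single transition.

## 1. Introduction

A *neural network* $\mathscr N=(W,b,\mathscr Y,n)$ consists of a real $n\times n$ weight matrix $W$, a threshold vector $b\in\mathbb R^n$ and an ordered partition $\mathscr Y=(I_1,\dots,I_p)$ of $\{1,\dots,n\}$. Its configurations are the vectors $x\in\{0,1\}^n$. To *update* a block $I$ is to perform simultaneously the assignments

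$$x_i\leftarrow \mathbb 1\big((Wx)_i-b_i\big),\qquad i\in I,$$

where $\mathbb 1(s)=1$ for $s\geqslant0$ and $\mathbb 1(s)=0$ for $s<0$. One *step* updates $I_1,\dots,I_p$ in this order, and defines the global map $F$. The network is *parallel* if there is only one block, *sequential* if all blocks are singletons, and *symmetric* if $W=W^{\mathsf T}$. We apply $\mathbb 1$ to vectors componentwise, and write $E$ for the identity matrix and $e$ for the all-ones vector.

A network with global map $G$ *simulates* $\mathscr N$ with *time factor* $q$ if there is an injective coding $\eta$ such that

$$G^{qt}(\eta(x))=\eta(F^t(x))\qquad\text{for all }x\in\{0,1\}^n,\ t\geqslant0. \tag{1}$$

By induction, it is enough to check (1) for $t=1$. Every coordinate of our codings is a constant or $\pm x_i$, so they also give simulations in the sense of Goles and Matamala [2]. These authors proved two forms of universality.

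- **(A)** Every network of size $n$ is simulated with time factor $1$ by a symmetric network of size $3n$, under a suitable partition. The simulator can be taken sequential if the given network is. With $6n$ neurons and a suitable partition, the diagonal can be taken non-negative [2, Proposition 3 and Corollaries 1, 2].
- **(B)** Every parallel network of size $n$ is simulated with time factor $3$ by a parallel symmetric network of size $3n+3$ with one refractory state [2, Theorem 1].

We prove (A), with fewer neurons, in Section 2. We prove (B), with the same size, time factor and coding but different weights, in Section 3. Neither proof uses any outside result.

The proofs in [2] are the only earlier proofs of these statements that we know. Related work treats other settings. Orponen [7] and Šíma, Orponen and Antti-Poika [9] simulate *convergent* computations by symmetric networks. Goles, Montealegre, Salo and Törmä [3] simulate iterated circuits by block-sequential majority networks. Ríos-Wilson and Theyssier [8] prove universality of block-sequential symmetric signed conjunctive networks. The last two works allow only very restricted weights and proceed by assembling gadgets.

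## 2. Symmetric networks with two states

Symmetry is a real constraint on the dynamics. Parallel symmetric networks have only periods one and two [4], and sequential symmetric networks with non-negative diagonal always reach a fixed point [1, 6]. A universal sequential symmetric class therefore needs negative diagonal weights.

Our construction uses two devices from [2]. A heavy edge forces one neuron to copy another, and a negative loop cancels that edge while its two ends agree. In [2] these devices act inside a pair of auxiliary neurons attached to each original neuron. We apply them instead to the familiar two-layer doubling of a network (compare [2, Proposition 1]).

Given $\mathscr N=(W,b,\mathscr Y,n)$, put $M=1+\max_i\sum_j|w_{ji}|$ and $B=W+2ME$, and define

$$W'=\begin{pmatrix}-2ME&B\\ B^{\mathsf T}&0\end{pmatrix},\qquad b'=\begin{pmatrix}b\\ Me\end{pmatrix}.$$

The matrix $W'$ is symmetric. Let $\mathscr N'$ be the network with these weights and thresholds whose neurons are updated one at a time, running through the sets

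$$I_1,\quad n+I_1,\quad I_2,\quad n+I_2,\quad\dots,\quad I_p,\quad n+I_p,$$

in any fixed order within each set.

**Theorem 1.** *For every network $\mathscr N$ of size $n$, the sequential symmetric network $\mathscr N'$ of size $2n$ simulates $\mathscr N$ with time factor $1$ and coding $\eta(x)=(x,x)$.*

**Proof.** In a configuration $(x,y)$, neurons $i$ and $n+i$ obey the rules

$$x_i\leftarrow\mathbb 1\big((Wy)_i-b_i+2M(y_i-x_i)\big), \tag{2}$$

$$y_i\leftarrow\mathbb 1\big((W^{\mathsf T}x)_i+M(2x_i-1)\big)=x_i. \tag{3}$$

The equality in (3) holds because $|(W^{\mathsf T}x)_i|<M$.

Suppose that the configuration is $(z,z)$ when we reach a block $I$ of $\mathscr Y$. While we run through $I$, the vector $y$ remains $z$, and each $x_i$ still equals $y_i$ when its turn comes. So (2) assigns $\mathbb 1((Wz)_i-b_i)$ to $x_i$ for every $i\in I$. Running through $n+I$ then copies these values into $y$, by (3). The result is $(z',z')$, where $z'$ is obtained from $z$ by updating $I$ in $\mathscr N$. Hence a whole step takes $(z,z)$ to $(F(z),F(z))$. $\square$

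After renumbering, the update order of $\mathscr N'$ is $1,2,\dots,2n$. Note that $\mathscr N'$ is sequential whatever the partition $\mathscr Y$ is. In [2], this conclusion takes two successive constructions (Proposition 1 and Corollary 1), which give $6n$ neurons and time factor $1/2$.

The loops can be removed by splitting neurons into twins, an idea taken from [2, Proposition 4]. Here only the first layer has to be split.

**Corollary 1.** *Every network of size $n$ is simulated with time factor $1$ by a symmetric network of size $3n$ with zero diagonal and blocks of size at most two.*

**Proof.** Take

$$W''=\begin{pmatrix}0&B&-2ME\\ B^{\mathsf T}&0&B^{\mathsf T}\\ -2ME&B&0\end{pmatrix},\qquad b''=\begin{pmatrix}b\\ 2Me\\ b\end{pmatrix}.$$

In the partition of $\mathscr N'$, replace $\{i\}$ by $\{i,2n+i\}$ for each $i\leqslant n$. In a configuration $(x,y,x)$, neurons $i$ and $2n+i$ both follow (2), so they remain equal. Neuron $n+i$ follows (3), with the argument of $\mathbb 1$ doubled. Thus $(x,y)$ evolves as in $\mathscr N'$, and $\eta(x)=(x,x,x)$ satisfies (1). $\square$

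This proves all of (A). To obtain the exact sizes $3n$ and $6n$ stated there, add isolated neurons with threshold $1$ and state $0$, each in a block of its own.

## 3. Symmetric networks with a refractory state

A *refractory network* has the states $1$ (firing), $-1$ (refractory) and $0$ (resting), and is updated in parallel. If its weights are $U$ and its thresholds are $v$, its global map is

$$G_i(y)=\begin{cases}-1&\text{if }y_i=1,\\ 0&\text{if }y_i=-1,\\ \mathbb 1\Big(\sum_{j:\,y_j=1}U_{ij}-v_i\Big)&\text{if }y_i=0.\end{cases}$$

We call the sum the *input* of neuron $i$.

As in [2], we use three layers and three clock neurons. In [2] the layers play different roles, and three different transitions are computed. We give every layer the same role: it can fire only on a pulse from its own clock neuron. Then only one transition needs to be checked. Steering signals through symmetric edges with a clock is a known idea [3, 7], and the use of three phases to fix their direction goes back at least to the parametron [5].

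Consider any three parallel networks of size $n$, with global maps

$$f_k(x)=\mathbb 1(W^{(k)}x-b^{(k)}),\qquad k\in\mathbb Z/3\mathbb Z.$$

Let $K$ exceed the sum of the absolute values of all their weights and thresholds. Their *ring* is the following refractory network of size $3n+3$.

- For each $k$ there is a layer $L_k$ of $n$ neurons and a clock neuron $c_k$.
- Neuron $i$ of $L_{k+1}$ has threshold $K+b^{(k)}_i$. It is joined to $c_k$ with weight $K$, and to neuron $j$ of $L_k$ with weight $W^{(k)}_{ij}$.
- Each $c_k$ has threshold $0$.

All edges are undirected, and there are no others. The three pairs $\{L_k,L_{k+1}\}$ are distinct, so no edge is assigned two weights. The weight matrix is therefore well defined and symmetric.

For $u,x\in\{0,1\}^n$, denote by $[u,x]_k$ the configuration in which

$$(L_{k-1},c_{k-1})=(-u,-1),\qquad (L_k,c_k)=(x,1),\qquad (L_{k+1},c_{k+1})=(0,0).$$

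**Proposition 1.** *The global map $G$ of the ring satisfies $G([u,x]_k)=[x,f_k(x)]_{k+1}$.*

**Proof.** The layer $L_{k+1}$ is resting, with inputs $Ke+W^{(k)}x$ and thresholds $Ke+b^{(k)}$, so it becomes $f_k(x)$. The clock $c_{k+1}$ is resting, with non-negative input and threshold $0$, so it fires.

The other two layers are not joined to $c_k$, which is the only firing clock. By the choice of $K$, their inputs are below their thresholds, so their resting neurons stay at rest. Hence $(L_k,c_k)$ passes from $(x,1)$ to $(-x,-1)$, and $(L_{k-1},c_{k-1})$ passes from $(-u,-1)$ to $(0,0)$. $\square$

**Theorem 2.** *For every parallel network of size $n$, with global map $F$, there is a symmetric refractory network of size $3n+3$, with global map $G$, such that the coding $\eta(x)=[x,x]_0$ satisfies*

$$G^{3t}(\eta(x))=\eta(F^t(x))\qquad\text{for all }x\in\{0,1\}^n,\ t\geqslant0.$$

**Proof.** Take the ring of $f_0=F$ and $f_1(x)=f_2(x)=\mathbb 1(x-e)=x$. By Proposition 1, three steps give

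$$[x,x]_0\ \mapsto\ [x,F(x)]_1\ \mapsto\ [F(x),F(x)]_2\ \mapsto\ [F(x),F(x)]_0.\qquad\square$$

This proves (B). If the neurons are listed in the order $L_2,L_0,L_1,c_1,c_0,c_2$, then $\eta(x)=(-x,\,x,\,0,\dots,0;\ 0,1,-1)$, which is exactly the coding of [2].

The same proposition removes the slowdown, provided that the simulated configuration may move around the ring. This is a weaker requirement than (1).

**Corollary 2.** *Let $F$ be the global map of a parallel network. In the ring of $f_0=f_1=f_2=F$, started from $[x,x]_0$, the layer $L_{t\bmod 3}$ holds $F^t(x)$ at every time $t\geqslant0$.*

**Proof.** Apply Proposition 1 $t$ times. $\square$

## 4. Conclusions

Each of the two universality results of [2] reduces to one short verification. With two states, one layer computes and a second layer copies. This makes the weights symmetric and the update sequential in a single construction. It also lowers the sizes $3n$ and $6n$ in (A) to $2n$ and $3n$.

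With a refractory state, the three layers are built by one rule, so a single transition describes the whole simulation. The same ring of $3n+3$ neurons performs one step of a parallel network at every step, if the result is read from each layer in turn.

## References

[1] E. Goles, F. Fogelman-Soulié and D. Pellegrin, Decreasing energy functions as a tool for studying threshold networks, *Discrete Appl. Math.* **12** (1985) 261–277.

[2] E. Goles and M. Matamala, Symmetric discrete universal neural networks, *Theoret. Comput. Sci.* **168** (1996) 405–416.

[3] E. Goles, P. Montealegre, V. Salo and I. Törmä, PSPACE-completeness of majority automata networks, *Theoret. Comput. Sci.* **609** (2016) 118–128; arXiv:1501.03992.

[4] E. Goles and J. Olivos, Periodic behaviour of generalized threshold functions, *Discrete Math.* **30** (1980) 187–189.

[5] E. Goto, The parametron, a digital computing element which utilizes parametric oscillation, *Proc. IRE* **47** (1959) 1304–1316.

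[6] J.J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79** (1982) 2554–2558.

[7] P. Orponen, The computational power of discrete Hopfield nets with hidden units, *Neural Comput.* **8** (1996) 403–415.

[8] M. Ríos-Wilson and G. Theyssier, On symmetry versus asynchronism: at the edge of universality in automata networks, arXiv:2105.08356 (2021).

[9] J. Šíma, P. Orponen and T. Antti-Poika, On the computational complexity of binary and analog symmetric Hopfield nets, *Neural Comput.* **12** (2000) 2965–2989.
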